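\documentclass[10pt,a4paper,abstracton,fleqn]{scrartcl}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumerate,dsfont}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\ls}{\leqslant}
\newcommand{\gs}{\geqslant}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}

\begin{document}

\title{Locating arbitrarily many gas emission sources from a fixed number of curved transects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When an aircraft crosses several gas plumes, each plume edge leaves a change point in each transect, and the data do not say which change points belong together. The number of straight parallel transects needed to resolve all configurations grows with the number of sources. We show that this growth disappears when the transects are bent by an arbitrarily small random perturbation known to the analyst. Suppose that the mean is piecewise constant, that the edges come from an o-minimal family whose members are determined by any $p$ points, and that the jump sizes along an edge are determined by any $r$ transects. Then, almost surely, $2p+r$ transects identify all finite configurations of edges simultaneously. For polynomial edges and jumps with $p\gs2$, one transect fewer fails with positive probability. In particular, five transects identify any number of linear plumes with distinct opening angles and known relative decay. We also prove a finite sample bound for straight edges and six suitably perturbed $C^1$ transects, when the jumps are bounded, bounded away from zero and stably determined by two transects. With $N$ observations per transect and sub-Gaussian partial sums of the errors, least squares counts and locates up to $N^{c/\log\log N}$ edges with error $N^{-1+o(1)}$, provided they are $N^{-c/\log\log N}$ apart in the supremum norm. No spacing between the change points is required.
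\end{abstract}

\section{Introduction}\label{sec:intro}

Multivariate change point analysis gains its strength from pooling evidence across components. Most of the literature, from \citet{HKS} to \citet{WS}, pools changes that occur at a common time. \citet{EKW} replace the common time by a parametric relationship between the change points of different components. Their motivation is the aerial methane survey of \citet{Hirst}. An aircraft flies $d$ transects downwind of a source, each transect is one component of a time series, and the two edges of the plume produce an epidemic change in each component. They prove that a single source can be estimated consistently, and mention several sources as a possible extension.

That extension raises a new difficulty. The change points carry no labels, so they must be associated across transects. Moreover, the edges of different plumes cross, so change points can be arbitrarily close, coincide or cancel. The first question in planning a survey is therefore how many transects are needed to resolve every configuration of $K$ sources.

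For straight edges and straight parallel transects this is a problem of discrete tomography. A line is a point in the plane of intercepts and slopes, and a transect records a linear projection of the resulting point set. By \citet{Renyi} and \citet{Heppes}, any $K+1$ projections determine $K$ points. \citet{MPS} show that $O(\log K\log\log K)$ generic projections suffice. On the other hand, more than $\log_2K$ are always necessary, by a construction going back to \citet{Lorentz}. See \citet{LS} for recent refinements, and \citet{AL} for special directions that do much worse. \citet{Dym} obtain stability constants polynomial in $K$ from about $K^2$ projections. A bounded number of random projections does determine a configuration fixed in advance \citep{TFD}, but this gives no guarantee that is uniform over configurations. Uniform guarantees for heat sources also need a number of sensors that grows with $K$ \citep{JZ}.

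In this article we show that the growth with $K$ is caused by the straightness of the transects. After an arbitrarily small random bending, a fixed number of transects resolves every finite configuration. For straight edges with known relative decay of the concentration this number is five, and four such transects fail with positive probability. With a sixth transect, and under regularity conditions on the jumps, the identification is stable. A sample size that is almost polynomial in the number of edges and their inverse separation then suffices to locate all of them, with error $K^{O(1)}N^{-1}\log N$ for sub-Gaussian partial sums of the errors.

The remainder has the following structure. Section~\ref{sec:model} sets up the model and the flight path. Sections~\ref{sec:ident} and~\ref{sec:est} contain the results on identification and estimation, and Section~\ref{sec:look} explains the ideas behind them and where these come from. Section~\ref{sec:ex} treats specific plume models, and Section~\ref{sec:concl} discusses limitations. Appendix~\ref{sec:shared} states the two geometric results on which everything rests. All proofs are in Appendix~\ref{sec:proofs}.

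\section{Change point analysis}

\subsection{Model of the data}\label{sec:model}

We write points of the survey area as $(s,h)\in[0,1]^2$, where $s$ is the crosswind and $h$ the downwind coordinate. An \emph{edge} is a curve $s=F(h)$, where $F:[0,1]\to[\frac1{10},\frac9{10}]$ has Lipschitz constant at most a fixed $A\gs1$. Throughout, $\|\cdot\|$ is the supremum norm of a function or vector.

Transect $i$ is a curve $h=\gamma_i(s)$ close to a nominal height $h_i$, where $0<h_1<\dots<h_d<1$. Let $\kappa$ be the smallest gap between the numbers $0,h_1,\dots,h_d,1$. Let $\varphi$ be the convolution of $(1-|x|)_+$ with a smooth even probability density supported in $[-\frac14,\frac14]$. Then $\varphi$ vanishes outside $[-\frac54,\frac54]$, is at least $\frac14$ on $[-\frac12,\frac12]$, and its integer translates reproduce affine functions. We set
\begin{equation}\label{eq:design}
\gamma_i(s)=h_i+\sum_{j\gs1}\sum_{l\in\ZZ}a_j\,\xi_{ijl}\,\varphi(2^js-l),\qquad a_j>0,\qquad \sum_{j\gs1}2^ja_j\ls\min\Big(\frac1{6A},\frac\kappa3\Big),
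\end{equation}
where the $\xi_{ijl}$ are independent and uniform on $[-1,1]$. The transects are drawn once and are known to the analyst. If the $a_j$ are small and decay quickly, the transects are infinitely differentiable and as close to straight as one likes.

Heights on different transects differ by at least $\kappa/3$, and $|\gamma_i'|\ls1/(2A)$. Hence, for every edge $F$,
\begin{equation}\label{eq:slope}
\text{the difference quotients of }\ s\mapsto s-F(\gamma_i(s))\ \text{ lie in }[\tfrac12,\tfrac32].
\end{equation}
So $F$ meets transect $i$ exactly once, at a position $\tau_i(F)\in[\frac1{10},\frac9{10}]$.

Fix a family $\cF$ of edges and a set $\cJ\subset\RR^d\setminus\{0\}$ of jump vectors. A \emph{configuration} $\theta$ consists of background levels $\mu_1,\dots,\mu_d\in\RR$ and an unordered finite set of pairs $(F_k,\Delta_k)\in\cF\times\cJ$ with distinct $F_k$. We observe
\begin{equation}\label{eq:model}
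X_i(t)=f_{\theta,i}(t/N)+e_i(t),\qquad f_{\theta,i}(s)=\mu_i+\sum_k\Delta_k(i)\,\mathds 1_{\{s>\tau_i(F_k)\}},
\end{equation}
for $i=1,\dots,d$ and $t=1,\dots,N$. A plume contributes two edges with opposite jump vectors. One plume and straight transects give the epidemic model of \citet{EKW}.

\subsection{Association of change points}\label{sec:ident}

We use the following assumptions.
\begin{itemize}
\item[($F_p$)] Two distinct members of $\cF$ agree at no more than $p-1$ heights. Moreover, $\cF=\{F_\vartheta\}$ with a finite-dimensional parameter $\vartheta$, and $(\vartheta,h)\mapsto F_\vartheta(h)$ is definable in an o-minimal expansion of the real field.
\item[($J_r$)] Two distinct members of $\cJ\cup\{0\}$ agree in no more than $r-1$ coordinates.
\end{itemize}
Definability holds whenever the formula for the edge and the constraints on $\vartheta$ are built from arithmetic operations, real powers, exponentials and logarithms \citep{Wilkie}. Straight edges satisfy ($F_2$). If the relative decay of the concentration is known, as for the projection estimator of \citet{EKW}, then
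\begin{equation}\label{eq:known}
\cJ=\{q\widetilde\Delta:q\ne0\}\quad\text{for a known $\widetilde\Delta$ without zero entries},
\end{equation}
and ($J_1$) holds.

\begin{theorem}\label{thm:ident}
Assume ($F_p$). For almost every realization of \eqref{eq:design} the following holds.
\begin{enumerate}[(a)]
\item If ($J_r$) holds and $d\gs2p+r$, then $\theta\mapsto f_\theta$ is injective on the set of all configurations, with no bound on the number of edges.
\item Assume \eqref{eq:known} and $d\gs4p+1$, and let $\theta$ have $K$ edges. Starting from $f_\theta$, repeatedly subtract the contribution of any pair $(F,\Delta)\in\cF\times\cJ$ for which this lowers the total number of change points. This stops after at most $dK$ steps. After adding up the jumps of equal edges and discarding zeros, the subtracted pairs are those of $\theta$. At each step it suffices to try the edges through $p$ of the current change points.
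\end{enumerate}
\end{theorem}

Some restriction on the jumps is unavoidable. If they are arbitrary, an edge that meets each transect where another edge meets it can be absorbed into the jumps of those other edges. The next theorem shows that the bending is needed and that the number $2p+r$ cannot be lowered. A \emph{linear plume} with source $(x,y)$, $y<0$, has the edges $x\pm\alpha(h-y)$, where $\alpha>0$ determines the opening angle.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}[(a)]
\item For any $d$ straight transects $\gamma_i\equiv h_i$, there are two different sets of $2^{d-1}$ linear plumes, all with distinct opening angles and a common jump vector, that give the same mean.
\item Let $p\gs2$ and $d=2p+r-1$. Let $\cF$ consist of all edges that are polynomials of degree less than $p$. Let $\cJ$ consist of the vectors $(P(h_1),\dots,P(h_d))$ for nonzero polynomials $P$ of degree less than $r$. Then, with positive probability under \eqref{eq:design}, two different configurations with $2^{2p-1}$ edges each give the same mean.
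\end{enumerate}
\end{theorem}

Part (a) is the classical construction of \citet{Lorentz}, written for plumes.

\subsection{Estimation of change points and gas emission sources}\label{sec:est}

We now take $\cF=\cL$, the set of all affine edges, and assume:
\begin{itemize}
\item[(S)] We have $d\gs6$, and $a_j=a2^{-j}j^{-2}$ with $a>0$ small enough for \eqref{eq:design}. The set $\cJ$ is compact, and there is a $B$ such that, for all $\Delta,\Delta'\in\cJ$ and $i\ne i'$,
\[
B^{-1}\ls|\Delta(i)|\ls B,\qquad \|\Delta-\Delta'\|\ls B\max_{l\in\{i,i'\}}|\Delta(l)-\Delta'(l)|.
\]
\end{itemize}
These transects are continuously differentiable, with arbitrarily small slope if $a$ is small. Let $\Theta(K,\Lambda)$ be the set of configurations with at most $K$ edges such that $\|F_k-F_l\|\gs1/\Lambda$ for $k\ne l$. This keeps the edges apart as curves. They may still cross anywhere, so it imposes no spacing on the change points. Define
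\[
\widehat\theta\in\mathop{\arg\min}_{\theta\in\Theta(K,\Lambda)}\sum_{i=1}^d\sum_{t=1}^N\big(X_i(t)-f_{\theta,i}(t/N)\big)^2,
\qquad
M_N=\max_i\max_{0\ls u<v\ls N}\frac{\big|\sum_{t=u+1}^ve_i(t)\big|}{\sqrt{v-u}}.
\]
The minimum is attained, because $\cJ$ is compact and there are only finitely many segmentations of the sample.

\begin{theorem}\label{thm:est}
Assume (S). There are constants $C_1,C_2,\Lambda_0$, depending only on $d,\kappa,a,B$, with the following property. For every $\Lambda\gs\Lambda_0$, with probability at least $1-1/\Lambda$ over the transects, it holds simultaneously for all $1\ls K\ls\Lambda/2$, all $\theta\in\Theta(K,\Lambda)$, all $N$ and all errors that if
\begin{equation}\label{eq:size}
N\gs(1+M_N^2)\,\Lambda^{C_1\log\log\Lambda},
\end{equation}
then $\widehat\theta$ has the same number of edges as $\theta$ and, after relabelling,
\begin{equation}\label{eq:rate}
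\sum_k\|\widehat F_k-F_k\|\ls(2K)^{C_2}\,\frac{1+M_N^2}{N}.
\end{equation}
\end{theorem}

\begin{rem}\label{rem:rate}
\begin{enumerate}[(a)]
\item Suppose that $P(|\sum_{t=u+1}^ve_i(t)|>\sigma x\sqrt{v-u})\ls2e^{-x^2/2}$ for all $i$, $u<v$ and $x>0$. This covers centred stationary Gaussian errors with bounded spectral densities and any dependence between transects. A union bound gives $P(M_N^2>6\sigma^2\log N)\ls2d/N$. We may then take $\Lambda=N^{c/\log\log N}$ with $c=1/(2C_1)$, and the bound \eqref{eq:rate} is $N^{-1+o(1)}$.
\item No estimator improves on the order $1/N$, even for one edge. As an edge is shifted through a distance $1/(2N)$, its sampled mean changes at most $2d$ times. So two shifts at a distance of order $1/N$ give identical data.
\item By the Borel--Cantelli lemma, almost every realization of the transects has the property in the theorem for all large powers of two $\Lambda$. Thus the flight path need not depend on $K$ or $N$.
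\end{enumerate}
\end{rem}

\subsection{Another look at the construction of the transects}\label{sec:look}

Consider \eqref{eq:known}. If two configurations have the same mean, each edge on which they differ must meet another such edge on every transect. Suppose that there are $n$ such edges and that they meet in pairs. They have $pn$ degrees of freedom, while their $dn/2$ meeting points must all lie on the transects. For straight transects these conditions can be dependent, as in Theorem~\ref{thm:sharp}(a). A bent transect has separate randomness near each point, which suggests that there is no solution when $d>2p$.

This count is incomplete, because many edges may pass through one point, and the transect then supplies only one condition for all of them. We therefore count points instead of edges. When the points are revealed in random order, an edge is known as soon as $p$ of its points have appeared. For $d>2p$, a point then has on average less than one degree of freedom.

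Stability needs a further idea, because near coincidences can cluster at many scales and then share their randomness. We show that if $\nu$ edges nearly meet at each point at one scale, with $\nu$ large, then within a subfamily $\nu^{5/4}$ edges nearly meet at each point at a somewhat coarser scale. After $O(\log\log\Lambda)$ steps there are not enough edges left.

Several ingredients have precedents. Combining a dimension count with a random perturbation is the method of embedding theorems such as that of \citet{SYC}. In identifiability it gives the rule of \citet{Sontag} that $2m+1$ experiments suffice for $m$ parameters, where here $m$ would grow with $K$. The superposition theorem of \citet{Kolmogorov} provides $2p+1$ functions on a $p$-dimensional cube whose image measures determine every measure. Those functions are built for the purpose, whereas each level set of $\tau_i$ must consist of all edges through a point. Bounds on the degrees of freedom of configurations of points and lines were obtained by different means in \citet{DGOS}. Our use of a random order follows the bound of \citet{Reichman} for contagious sets, and encoding a set by a small subset goes back to \citet{KW}. Finally, the greedy decoder and the use of $L^1$ norms come from sparse recovery with expander graphs \citep{XH,BGIKS}.

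\section{Examples}\label{sec:ex}

\paragraph{Linear plumes.} Assume \eqref{eq:known} and that the plumes have distinct opening angles. Then all edges are distinct, and the two edges of a plume are recognized by their opposite slopes. By Theorem~\ref{thm:ident}, five transects almost surely identify the number of plumes and their sources, angles and strengths, however many there are.

For estimation, assume (S), $\alpha_k\gs\alpha_0\gs1/\Lambda$ and $|\alpha_k-\alpha_l|\gs2/\Lambda$ for $k\ne l$. The edges are then at least $1/\Lambda$ apart. If the bound \eqref{eq:rate} is below $1/(4\Lambda)$, the estimated slopes are in the correct order. Intersecting the edges with the $k$th smallest and the $k$th largest slope estimates each source within a multiple of that bound, with a factor depending only on $\alpha_0$.

\paragraph{Decay that depends on the source.} Let $\Delta(i)=q(h_i-y)^{-\lambda}$, where $\lambda>0$ is known and $q\ne0$, $y<0$ are not. Since $|\Delta(i)|^{-1/\lambda}$ is affine in $h_i$, condition ($J_2$) holds. The condition on $\cJ$ in (S) also holds if $|q|$ and $-y$ range over compact subsets of $(0,\infty)$. An edge and its jump vector now determine the source. So six transects identify any number of linear plumes no two of which have an edge in common, even if their angles are equal.

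\paragraph{Curved plumes.} Consider edges $x+\alpha(h-y)^\beta$ with $\alpha\ne0$, $\beta>0$ and $y<0$. If two of them agree at four heights, their derivatives agree at three. Taking logarithms and applying Rolle's theorem again, $(\beta-1)/(h-y)=(\beta'-1)/(h-y')$ holds at two heights. It then holds everywhere, and the edges coincide. Hence ($F_4$) holds, and the same argument gives ($F_3$) if $\beta$ is known. Under \eqref{eq:known}, nine transects identify any number of such edges, and seven suffice for known $\beta$.

\section{Conclusions}\label{sec:concl}

For functionally related change points, the number of components needed to solve the association problem can be made independent of the number of changes. Under the assumptions above it depends only on the complexity of a single edge and of its jump vector. What is required is a slightly irregular flight path, recorded accurately.

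The results have limits. The mean is piecewise constant, as in \citet{EKW}, so gradual changes are not covered. Theorem~\ref{thm:est} is proved only for straight edges, its constants are far too large for practical use, and we give no fast algorithm for noisy data. We do not know whether the factor $\log\log\Lambda$ in \eqref{eq:size} can be removed. Finally, Theorem~\ref{thm:sharp}(b) concerns the design \eqref{eq:design} and general configurations of edges. It does not exclude that fewer transects suffice for a specially constructed path, or when the edges are known to come in symmetric pairs.

\appendix
\part*{Appendix}

\section{Shared change points}\label{sec:shared}

The first result says that in any finite set of edges, some edge has its change point to itself on all but a bounded number of transects.

\begin{prop}\label{prop:exact}
Assume ($F_p$). Almost surely, every finite nonempty $S\subset\cF$ contains an edge $F$ such that $\tau_i(F)\in\{\tau_i(G):G\in S,\ G\ne F\}$ for at most $2p$ indices $i$.
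\end{prop}

The second result is a quantitative version for straight edges. Call $S\subset\cL$ \emph{admissible} if $|S|\ls\Lambda$ and $S$ is the union of two sets within each of which distinct edges are at least $1/\Lambda$ apart. Subsets of admissible sets are admissible. Two edges are \emph{distant} if $\|F-G\|\gs1/(2\Lambda)$. A member of an admissible set is distant from all other members, with at most one exception. We say that $F\in S$ is \emph{$\eps$-confused} on transect $i$ if $|\tau_i(F)-\tau_i(G)|\ls\eps$ for some $G\in S$ distant from $F$.

\begin{prop}\label{prop:quant}
Let $a_j=a2^{-j}j^{-2}$ in \eqref{eq:design}. There are positive constants $C_0,\eta,\Lambda_0$, depending only on $d,\kappa,a$, such that the following holds for $\Lambda\gs\Lambda_0$ and $\eps=\Lambda^{-C_0\log\log\Lambda}$. With probability at least $1-1/\Lambda$, every admissible set $S$ has at least $\eta|S|$ members that are $\eps$-confused on at most four transects.
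\end{prop}

\section{Proofs}\label{sec:proofs}

\subsection{Identification}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Suppose that $S$ has no such member. Consider the points of the transects that lie on at least two edges of $S$, and let $v\gs1$ be their number. Every edge of $S$ contains at least $2p+1$ of them. Number the points and the edges, and call the resulting incidence relation a pattern. There are countably many patterns, so it suffices to show that each occurs with probability zero.

Fix a pattern. Let $R\subset[0,1]^{2v}$ be the set of all tuples of distinct points for which there are distinct members of $\cF$ having the prescribed incidences. This set is definable and does not depend on the transects. We claim that $\dim R<v$.

Assign to each point $z$ of the pattern two edges through it. Given an order of the points, let $\omega(z)\in\{0,1,2\}$ be the number of these two edges on which fewer than $p$ points precede $z$. For a uniformly random order, each of the two is counted with probability at most $p/(2p+1)$. Hence there is an order with $\sum_z\omega(z)<v$, which we fix.

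Distinct points of an edge have distinct heights. By ($F_p$), an edge with $p$ earlier points is therefore determined by their positions, and two distinct edges have finitely many points in common. So, given the positions of the earlier points, $z$ is confined to a finite set if $\omega(z)=0$ and to a single edge if $\omega(z)=1$. Apply the fibre dimension formula \citep[Chapter~4]{vdD} to the successive coordinate projections of $R$. It gives $\dim R\ls\sum_z\omega(z)<v$. By $C^1$ cell decomposition \citep[Chapter~7]{vdD}, $R$ is a finite union of $C^1$ manifolds of dimension less than $v$.

Now suppose that a tuple $((s_z,h_z))_z\in R$ lies on the transects, with $z$ on transect $i_z$. Then there are a level $j$ and integers $l_z$ such that $|2^js_z-l_z|\ls\frac12$, and $|l_z-l_{z'}|\gs3$ for distinct points on the same transect. There are countably many choices of $j,(i_z),(l_z)$, so we fix one. Condition on all coefficients other than the $v$ variables $\xi_z=\xi_{i_zjl_z}$. Let $\widetilde\gamma_i$ be $\gamma_i$ with these variables set to zero. Of their bumps on transect $i_z$, only that of $z$ is nonzero at $s_z$. Therefore
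\[
\xi_z=\frac{h_z-\widetilde\gamma_{i_z}(s_z)}{a_j\,\varphi(2^js_z-l_z)}\qquad\text{for all }z.
\]
The denominators are at least $a_j/4$. So $(\xi_z)$ lies in the image of a subset of $R$ under a fixed Lipschitz map, and this image is a Lebesgue null set in $\RR^v$. The event in question is measurable because $R$ is $\sigma$-compact. By Fubini's theorem it has probability zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
We work on the event of Proposition~\ref{prop:exact}.

(a) Let $f_\theta=f_{\theta'}$. For each edge $F$, let $D_F$ be its jump vector in $\theta$ minus its jump vector in $\theta'$, where an absent edge has jump vector zero. Suppose that $S=\{F:D_F\ne0\}$ is nonempty. Then some $F\in S$ shares its change point with no other member of $S$ on at least $d-2p\gs r$ transects. On each of them the jump of $f_{\theta,i}-f_{\theta',i}$ at $\tau_i(F)$ is $D_F(i)$, so $D_F(i)=0$. This contradicts ($J_r$). Hence $S$ is empty, and the background levels then agree as well.

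(b) At every stage, the pairs of $\theta$ minus the pairs subtracted so far form a configuration, because $\cJ\cup\{0\}$ is a linear space. If this configuration has an edge, it has one whose change point is unshared on at least $d-2p\gs2p+1$ transects. Subtracting that edge with its jump vector removes at least $2p+1$ change points and creates at most $2p$. The edge is determined by $p$ of its unshared change points, and its jump vector by one of them. So the procedure can stop only when no edge remains. There are at most $dK$ change points at the start, which bounds the number of steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Call a vector of zeros and ones even or odd according to the parity of its sum.

(a) For $u\in\{0,1\}^d$, take the plume with edges $\frac12\pm W_u$, where
\[
W_u(h)=\frac{h+1}{10}+c\sum_{i=1}^d2^iu_i(h-h_i)
\]
and $c>0$ is small. The opening angles are distinct. Changing $u_i$ changes the parity and leaves $W_u(h_i)$ unchanged. So the even plumes and the odd plumes give the same mean on each transect.

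(b) Give every edge the jump vector of $P(h)=\prod_{i>2p}(h-h_i)$, so that only the first $2p$ transects matter. For $u\in\{0,1\}^{2p}$, let
\[
F_u^0(h)=\frac12+c_0h+\sum_{i=1}^{2p}c_iu_i(h-h_i).
\]
A \emph{link} $e$ is a pair $\{u,u'\}$ differing in exactly one coordinate $i=i(e)$. Its two edges cross at a point $(s_e^0,h_i)$. Choose $c_0,\dots,c_{2p}$ small and outside finitely many hyperplanes, so that the slopes of the $F_u^0$ are nonzero and distinct, and the points $(s_e^0,h_{i(e)})$ are distinct.

For a tuple $\mathbf F=(F_u)$ of polynomials of degree less than $p$ near $\mathbf F^0$, these transversal crossings move smoothly to points $(s_e(\mathbf F),h_e(\mathbf F))$. Put
\[
\Phi_\gamma(\mathbf F)=\big(h_e(\mathbf F)-\gamma_{i(e)}(s_e(\mathbf F))\big)_e.
\]
There are $p2^{2p}$ links and $p2^{2p}$ coefficients. If $\Phi_\gamma(\mathbf F)=0$, the even edges and the odd edges give the same mean.

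Suppose that $\gamma_{i(e)}(s_e^0)=h_{i(e)}$ and $\gamma'_{i(e)}(s_e^0)=\sigma_e$ for all $e$. Then $\Phi_\gamma(\mathbf F^0)=0$, and the Jacobian at $\mathbf F^0$ has rows $\mathrm dh_e-\sigma_e\,\mathrm ds_e$. Its determinant $D(\sigma)$ is a polynomial in $\sigma$. For $u\in e$, differentiating $s_e=F_u(h_e)$ gives
\[
\mathrm ds_e-(F_u^0)'\,\mathrm dh_e=(\mathrm dF_u)(h_{i(e)}).
\]
Let $u(e)$ be the even member of $e$ if $i(e)\ls p$ and the odd member otherwise, and put $\sigma_e^*=1/(F^0_{u(e)})'$. For $\sigma=\sigma^*$, row $e$ is a nonzero multiple of $(\mathrm dF_{u(e)})(h_{i(e)})$. Each polynomial is thus evaluated at exactly $p$ distinct heights, so $D(\sigma^*)\ne0$. It follows that $D(t\sigma^*)\ne0$ for all small $t>0$.

The translates of $\varphi$ reproduce affine functions. So there are finite combinations $\psi_i$ of the bumps of one sufficiently fine level such that $\psi_{i(e)}(s)=\sigma_e^*(s-s_e^0)$ near each $s_e^0$. For small $t>0$, the transects $\gamma_i=h_i+t\psi_i$ belong to the support in $C^1$ of the law of \eqref{eq:design}. For them, $\mathbf F^0$ is a nondegenerate zero of $\Phi_\gamma$. Such a zero persists under $C^1$-small changes of $\gamma$, hence on a set of positive probability.
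\end{proof}

\subsection{Near coincidences}

From now on, $C$ and $c$ denote positive constants that depend only on $d,\kappa,a$, and in Section~\ref{sec:lsproof} also on $B$. We take $\Lambda$ sufficiently large in terms of them. By \eqref{eq:slope}, for $F,G\in\cL$ and $i\ne i'$,
\begin{equation}\label{eq:two}
\tfrac12|\tau_i(F)-\tau_i(G)|\ls\|F-G\|\ls C\max_{l\in\{i,i'\}}|\tau_l(F)-\tau_l(G)|.
\end{equation}
For the second inequality, note that $|F-G|\ls\frac32|\tau_l(F)-\tau_l(G)|$ at the height $\gamma_l(\tau_l(F))$, and that these two heights are at least $\kappa/3$ apart.

\begin{proof}[Proof of Proposition~\ref{prop:quant}]
By rounding up, we may assume $\Lambda=2^b$ with $b$ an integer.

\emph{Step 1: Scales.} Put $\nu_{k+1}=\nu_k^{5/4}$, where $\nu_0\gs20$ is an absolute constant so large that $270\sum_{k\gs0}\nu_k^{-1/4}\ls\frac12$. Let $\eta=1/(100d\nu_0)$. Let $k^*$ be the first index with $\nu_{k^*}>\Lambda$, so that $k^*=O(\log b)$. Define
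\[
m_0=200b(k^*+1),\qquad m_{k+1}=m_k-\lceil270m_0\nu_k^{-1/4}\rceil-11b\quad(0\ls k<k^*).
\]
Then $m_{k^*}\gs m_0/2-12bk^*\gs2b$. Let $t^*$ be an absolute integer with $5\cdot0.9^{t^*}\ls1/\nu_0$. We use the levels $50^tm_0$ for $0\ls t\ls t^*$ and $m_k$ for $0\ls k\ls k^*$. All of them lie between $2b$ and $Cb\log b$. Choose $C_0$ so that $\eps<2^{-m-1}$ for each of these levels $m$.

\emph{Step 2: Pixels.} Fix two of these levels $j\ls m-3$ and put $\delta=2^{-m}$. A \emph{pixel} is a point $(s,h)\in\delta\ZZ^2\cap[0,1]^2$ together with a label $i\in\{1,\dots,d\}$. It is \emph{hit} if $\gamma_i(s)\in[h,h+\delta)$. A list of pixels is \emph{spread} if the first coordinates of any two entries with the same label differ by at least $2^{-j-1}$. For a fixed spread list of $u$ pixels,
\begin{equation}\label{eq:hit}
P(\text{all are hit})\ls(2\delta/a_{j+3})^u\ls(\Lambda2^{j-m})^u.
\end{equation}
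To see this, select for each pixel the bump of level $j+3$ on its transect whose centre is nearest to $s$. This bump is at least $\frac14$ at $s$ and vanishes at the other pixels with the same label. Given all other coefficients, each selected coefficient must fall in an interval of length at most $4\delta/a_{j+3}$. This proves the first inequality. The second holds because $16(j+3)^2/a\ls\Lambda$.

An edge $F$ \emph{touches} a pixel if $|s-F(h)|\ls4\delta$. A \emph{frame} is a pair of pixels whose heights differ by at least $\kappa/4$, and an edge touches the frame if it touches both. All edges of $\cL$ touching a given frame lie within $C\delta$ of one another. We use three counts, none of which involves the transects.
\begin{enumerate}[(i)]
\item There are at most $C4^m\ls8^m$ pixels.
\item Given a frame, at most $C2^m$ pixels are touched by some edge that touches the frame.
\item Given two frames, consider all distant pairs $F,G$ with $F$ touching the first frame and $G$ the second. At most $C\Lambda$ pixels are touched by both members of some such pair.
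\end{enumerate}
For (ii), each of the $2^m+1$ heights allows at most $C$ pixels. For (iii), fix one such pair $F_0,G_0$. Every pixel in question satisfies $|F_0(h)-G_0(h)|\ls C\delta$. If there is one, then $F_0-G_0$ has slope at least $1/(4\Lambda)$ in absolute value, because $\|F_0-G_0\|\gs1/(2\Lambda)$ and $\delta\ls\Lambda^{-2}$. So at most $C\Lambda$ heights are possible, each with at most $C$ pixels.

\emph{Step 3: Sites.} Suppose that an admissible $S$ violates the assertion. Let $T$ be the set of its members that are $\eps$-confused on at least five transects. Then $|S\setminus T|<\eta|S|$ and $|T|\gs|S|/2$. For each $F\in T$ fix five such transects $i$. We call these pairs $(F,i)$ the \emph{marks} of $F$, with positions $\tau_i(F)$.

For $U\subset T$, let $v_m(U)$ be the largest size of a set of marks of members of $U$ in which marks on the same transect are at least $2^{-m}$ apart. This number is nondecreasing in $m$ and at most $5|U|$. Choose such a largest set and call its elements \emph{sites}. Attach each mark of $U$ to a site on the same transect at distance less than $\delta$. This divides the marks into $v_m(U)$ \emph{classes}.

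The pixel of a site $(F,i)$, and of its class, has label $i$ and coordinates $s=\delta\lfloor\tau_i(F)/\delta\rfloor$ and $h=\delta\lfloor\gamma_i(s)/\delta\rfloor$. These pixels have the following properties.
\begin{itemize}
\item Each of them is hit, and any two with different labels form a frame.
\item By \eqref{eq:slope}, the pixel of $(F,i)$ is touched by every $G\in\cL$ with $|\tau_i(G)-\tau_i(F)|\ls\delta$.
\item If marks on the same transect in some set are at least $2^{-j}$ apart, then the marks of that set lie in distinct classes whose pixels form a spread list. Indeed, $2^{-j}-4\delta\gs2^{-j-1}$.
\end{itemize}
The exceptional events in the next two steps are defined by deterministic collections of lists of pixels. In particular, they do not depend on $S$.

\emph{Step 4: Few marks per site.} Let $j=50^tm_0$ and $m=50j$, where $0\ls t<t^*$. We show that, outside an event of probability at most $2\Lambda^{-2}$,
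\begin{equation}\label{eq:phase1}
v_m(T)>|T|/\nu_0\quad\Longrightarrow\quad v_j(T)\ls0.9\,v_m(T).
\end{equation}
Let $v=v_m(T)>|T|/\nu_0$. Assign to each site $z=(F,i)$ two edges: $F$ itself, and a distant $G\in S$ with $|\tau_i(F)-\tau_i(G)|\ls\eps$. Both touch the pixel of $z$. Since $\eps<\delta/2$, a given $G$ is assigned to at most one site on each transect. So the number of sites with $G\notin T$ is at most $d\eta|S|\ls0.02v$.

For each edge assigned to $z$ that belongs to $T$, fix four of its marks on transects other than $i$. They are attached to four distinct sites other than $z$. Given an order of the sites, call the edge \emph{pinned} at $z$ if at least two of these four sites precede $z$. It then touches a frame of earlier pixels. Edges outside $T$ are never pinned. Let $\omega(z)\in\{0,1,2\}$ be the number of assigned edges that are not pinned at $z$. In a uniformly random order, an edge of $T$ fails to be pinned with probability $2/5$. Hence there is an order with
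\[
\sum_z\omega(z)\ls0.8v+0.02v=0.82v.
\]

We count the lists of pixels that can arise in such an order, together with a distinguished sublist. For each entry, specify whether it is distinguished, and specify the $2-\omega(z)$ frames among the earlier entries. This can be done in at most $2(v+1)^4$ ways. By (i)--(iii), at most $C\Lambda2^{m\omega(z)}$ choices then remain for the pixel. Since $v\ls5\Lambda$, there are at most $\Lambda^{6v}2^{0.82mv}$ possibilities.

If \eqref{eq:phase1} fails, one of these possibilities has a distinguished sublist that is spread, has more than $0.9v$ entries, and consists of pixels that are hit. By \eqref{eq:hit} and $m-j=0.98m$, the probability of this is at most
\[
\sum_{v\gs1}\Lambda^{6v}2^{0.82mv}\cdot\Lambda^v2^{-0.882mv}\ls\sum_{v\gs1}\big(\Lambda^72^{-0.06m}\big)^v\ls2\Lambda^{-2},
\]
where we used $m\gs200b$.

\emph{Step 5: Many marks per site.} Let $m=m_k$, $j=m_{k+1}$ and $\nu=\nu_k$, where $0\ls k<k^*$. We show that, outside an event of probability at most $2\Lambda^{-2}$, every nonempty $U\subset T$ satisfies
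\begin{equation}\label{eq:phase2}
v_m(U)\ls|U|/\nu\quad\Longrightarrow\quad v_j(U')\ls|U'|/\nu^{5/4}\ \text{ for some nonempty }U'\subset U.
\end{equation}
Assume the left side and form the classes of $U$ at level $m$. As long as some nonempty class has fewer than $\nu$ marks, delete all edges with a mark in that class, together with all their marks. Each class causes fewer than $\nu$ deletions in total, so a nonempty set $U'$ remains. Each remaining class has at least $\nu$ marks, so there are at most $5|U'|/\nu$ of them. They keep their original pixels.

Suppose that $V=v_j(U')>|U'|\nu^{-5/4}$. By Step~3, there are $V$ remaining classes whose pixels form a spread list. Call them targets. Each target contains marks of at least $\nu/2$ pairwise distant edges of $U'$. By \eqref{eq:two} and $\delta\ls\Lambda^{-2}$, no two of these edges have marks in a second common class. For each of these edges, fix two of its other classes.

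Select each remaining class independently with probability $\pi=(20/\nu)^{1/2}$. Call a target \emph{confirmed} if, for at least two of its pairwise distant edges, both fixed classes are selected. The number of such edges is binomial with mean at least $10$. By Chebyshev's inequality, a target is unconfirmed with probability at most $10/81<1/8$. By Markov's inequality, more than half of the targets are unconfirmed with probability at most $1/4$. Likewise, more than $10\pi|U'|/\nu$ classes are selected with probability at most $1/2$. So some selection confirms at least $u=\lceil V/2\rceil$ targets and has size
\[
n\ls45|U'|\nu^{-3/2}\ls90u\nu^{-1/4}.
\]

We count the lists of pixels of $u$ confirmed targets that can arise. There are at most $5\Lambda$ values of $n$, and at most $8^{mn}$ choices for the pixels of the selected classes. For each target we name two frames among these pixels, in at most $(5\Lambda)^4$ ways. By (iii), at most $C\Lambda$ choices then remain for its pixel. So there are at most $\Lambda^{8u}2^{270mu\nu^{-1/4}}$ lists. By \eqref{eq:hit}, the probability that one of them is spread and consists of pixels that are hit is at most
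\[
\sum_{u\gs1}\Big(\Lambda^9\,2^{270m\nu^{-1/4}-(m-j)}\Big)^u\ls\sum_{u\gs1}\Lambda^{-2u}\ls2\Lambda^{-2}.
\]
This proves \eqref{eq:phase2}.

\emph{Step 6: Conclusion.} The exceptional events have total probability at most $2(t^*+k^*)\Lambda^{-2}\ls1/\Lambda$. Suppose that none of them occurs and that a violating set $S$ exists. If $v_{m_0}(T)>|T|/\nu_0$, then the same holds at all finer levels, and $t^*$ applications of \eqref{eq:phase1} give $v_{m_0}(T)\ls0.9^{t^*}\cdot5|T|\ls|T|/\nu_0$. So $v_{m_0}(T)\ls|T|/\nu_0$ in any case. Then $k^*$ applications of \eqref{eq:phase2} give a nonempty $U\subset T$ with $v_{m_{k^*}}(U)\ls|U|/\nu_{k^*}<1$. This is impossible, since $U$ has a mark.
\end{proof}

\subsection{Estimation}\label{sec:lsproof}

For a $d$-tuple $g$ of functions, write $\|g\|_1=\sum_i\int|g_i|$ and $\|g\|_2^2=\sum_i\int g_i^2$. The proof of Theorem~\ref{thm:est} uses the following lemma.

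\begin{lemma}\label{lem:stable}
Assume (S) and the conclusion of Proposition~\ref{prop:quant}. There is a constant $C_3$ such that the following holds for $1\ls K\ls\Lambda/2$. Let $\theta,\theta'\in\Theta(K,\Lambda)$ and $g=f_\theta-f_{\theta'}$. If $\|g\|_2\ls\eps(2K)^{-C_3}$, then $\theta$ and $\theta'$ have the same number of edges and, after relabelling,
\[
\sum_k\|F_k-F_k'\|\ls(2K)^{C_3}\|g\|_2^2.
\]
\end{lemma}

\begin{proof}
Put $w=\eps/10$. Match an edge $F$ of $\theta$ with an edge $F'$ of $\theta'$ if $\|F-F'\|\ls w/2$. Each edge has at most one match. A \emph{unit} $u$ is either a matched pair, represented by $F_u=F$, or an unmatched edge $F_u$. The representatives are distinct and form an admissible set. The representative of a pair is distant from all other representatives. Define the cost of a unit by
\[
c_u=\|F-F'\|+w\|\Delta-\Delta'\|\ \text{ for a pair},\qquad c_u=w\ \text{ for an unmatched edge}.
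\]
We first show, without any condition on $g$, that
\begin{equation}\label{eq:cost}
\sum_uc_u\ls Q\|g\|_1,\qquad Q=(2K)^C.
\end{equation}

Let $\nabla g_i(s)=g_i(s)-g_i(s-w)$ for $s\in[w,1]$, so that $\|\nabla g\|_1\ls2\|g\|_1$. A jump of size $x$ at $\tau$ contributes $x\mathds 1_{(\tau,\tau+w]}$ to $\nabla g_i$. Hence $\nabla g=\sum_ug_u$, where $g_u$ is the contribution of unit $u$. On transect $i$ it is supported in $I_{u,i}=[\tau_i(F_u)-w,\tau_i(F_u)+2w]$. For a pair, $\ell_i=|\tau_i(F)-\tau_i(F')|$ is at most $w$, and
\[
\int|g_{u,i}|=\ell_i\big(|\Delta(i)|+|\Delta'(i)|\big)+(w-\ell_i)|\Delta(i)-\Delta'(i)|.
\]
This is at least $\max(2\ell_i/B,\ w|\Delta(i)-\Delta'(i)|)$. Also, $\|g_u\|_1\ls Cc_u$ for every unit.

Consider any nonempty collection of units, and let $R$ be the sum of their contributions. By Proposition~\ref{prop:quant} and $d\gs6$, at least a fraction $\eta$ of these units have two transects $i,i'$ on which $F_u$ is not $\eps$-confused within the collection. We claim that each such unit satisfies
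\begin{equation}\label{eq:local}
\int_{I_{u,i}}|R_i|+\int_{I_{u,i'}}|R_{i'}|\gs c\,c_u.
\end{equation}
Units whose representatives are distant from $F_u$ contribute nothing on these two intervals. If $u$ is a pair, then $R=g_u$ there, and \eqref{eq:local} follows from the formula above, \eqref{eq:two} and (S). If $u$ is unmatched, at most one other unit contributes. That unit is an unmatched edge $G$ with $\|F_u-G\|>w/2$. By \eqref{eq:two}, the change points of $F_u$ and $G$ differ by at least $cw$ on one of the two transects. So $|R|\gs1/B$ on a subinterval of length at least $cw$, which proves \eqref{eq:local}.

Each point of a transect lies in at most two of the intervals used in \eqref{eq:local}. So the units just considered have total cost at most $C\|R\|_1$. After they are removed, the sum of the remaining contributions has norm at most $C\|R\|_1$. Starting from all units, of which there are at most $2K$, this process ends after at most $C\log(2K)$ rounds. This proves \eqref{eq:cost}.

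Now let $C_3$ be so large that the hypothesis and $\|g\|_1\ls\sqrt d\,\|g\|_2$ give $\|g\|_1\ls w/(44dQ^2)$. By \eqref{eq:cost}, all edges are matched. Label them accordingly. Then
\[
\sum_k\|\Delta_k-\Delta_k'\|\ls Q\|g\|_1/w,\qquad|\mu_i-\mu_i'|\ls10\|g\|_1,
\]
where the second bound holds because there is no change point before $\frac1{10}$.

Let $L=\sum_k\|F_k-F_k'\|$. Let $\theta''\in\Theta(K,\Lambda)$ have the edges of $\theta'$ and the jump vectors and background levels of $\theta$. Then $g''=f_\theta-f_{\theta''}$ vanishes outside a set of total length at most $2dL$. Moreover, $|g_i''-g_i|\ls11Q\|g\|_1/w\ls1/(4dQ)$ everywhere. Apply \eqref{eq:cost} to $\theta,\theta''$, and then the Cauchy--Schwarz inequality on that set. This gives
\[
L\ls Q\|g''\|_1\ls Q\sqrt{2dL}\,\|g\|_2+L/2.
\]
Hence $L\ls8dQ^2\|g\|_2^2$, and the lemma follows after enlarging $C_3$ if necessary.
\end{proof}

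\begin{proof}[Proof of Theorem~\ref{thm:est}]
We work on the event of Proposition~\ref{prop:quant}. Let $g=f_{\widehat\theta}-f_\theta$ and $Z=\sum_{i,t}g_i(t/N)^2$. Each $g_i$ is constant on each of at most $2K+1$ intervals. By the definitions of $\widehat\theta$ and $M_N$ and the Cauchy--Schwarz inequality,
\[
Z\ls2\sum_{i,t}e_i(t)g_i(t/N)\ls2M_N\sqrt{d(2K+1)Z}.
\]
So $Z\ls4d(2K+1)M_N^2$.

Condition \eqref{eq:size} implies $N\gs10$. Hence $|\widehat\mu_i-\mu_i|=|g_i(1/N)|\ls\sqrt Z$, and $|g_i|\ls\sqrt Z+2KB$ everywhere. On all but at most $2K$ of the intervals $((t-1)/N,t/N]$, the function $g_i$ equals $g_i(t/N)$. Therefore
\[
\|g\|_2^2\ls\frac{Z+2dK(\sqrt Z+2KB)^2}{N}\ls CK^3\,\frac{1+M_N^2}{N}.
\]
Since $2K\ls\Lambda$ and $\eps=\Lambda^{-C_0\log\log\Lambda}$, condition \eqref{eq:size} with $C_1$ large gives $\|g\|_2\ls\eps(2K)^{-C_3}$. Lemma~\ref{lem:stable} now yields both assertions.
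\end{proof}

\end{document}
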